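**THE MEAN VOLUME OF A GAUSSIAN SPECTRUM: A DIRECT PROOF OF TSIREL'SON'S FORMULA**

Claude

*Autonomous unpublished manuscript*

In his study of maximum likelihood estimation for a Gaussian location parameter, Tsirel'son [1, Theorem 6] showed that the $k$-th thickness (intrinsic volume) of a convex GB-compact set is, up to an explicit factor, the mean volume of its joint spectrum. The case $k=1$ is due to Sudakov [2]. This formula is the principal result proved in [1]; the statistical theorems announced there are proved in [3] and are not considered here. This note derives the formula, in full generality, directly from the definition of thickness. Roughly speaking, a typical fibre of a linear map from a polytope into $\mathbf R^k$ has its vertices on the $k$-dimensional faces, and the external angles at these vertices add up to 1. For a Gaussian map this observation and one conditional probability settle the case of a polytope. The general case then follows by monotone convergence.

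We keep the notation of [1]. Thus $\gamma$ is a centred Gaussian measure on a space $E$, and $E_0$ is its kernel, a separable Hilbert space. The variables $\langle\theta,x\rangle$, $\theta\in E_0$, form a centred Gaussian process on $(E,\gamma)$ whose covariance is the scalar product of $E_0$. In $\mathbf R^n$ we write $\gamma^n$ for the standard Gaussian measure, $\operatorname{mes}_n$ for Lebesgue measure, $B^n$ for the unit ball and $\pi_n$ for its volume, with $\pi_0=1$.

The thicknesses of a convex compact set $K\subset\mathbf R^n$ are the coefficients in Steiner's polynomial
$$\operatorname{mes}_n(K+rB^n)=\sum_{k=0}^n\pi_{n-k}\,r^{n-k}h_k(K),\qquad r>0,\tag{1}$$
and $h_k(K)=0$ for $k>n$. They do not depend on the ambient space. For a convex set $V\subset E_0$, following Chevet [4], $h_k(V)$ is the supremum of $h_k(K)$ over the finite-dimensional convex compact sets $K\subset V$. Put
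$$\mathcal M_k(V)=(2\pi)^{-k/2}\,k!\,h_k(V).$$

A modification of the process $\langle\theta,x\rangle$, $\theta\in V$, is called *natural* if almost all its realizations are continuous in some separable metric $\rho$ on $V$. Such a modification exists on every GB-set, that is, every set on which the process has a bounded modification, and also on every countable union of GB-sets [5]. As in [1], the joint spectrum is defined by means of a natural modification:
$$\operatorname{spec}(x_1,\dots,x_k|V)=\{(\langle\theta,x_1\rangle,\dots,\langle\theta,x_k\rangle):\theta\in V\}\subset\mathbf R^k .$$

**Theorem.** *Let $V\subset E_0$ be a nonempty convex set on which the process has a natural modification, for example a convex GB-compact set. Then for $k=0,1,\dots$ the joint spectrum is almost surely convex, its volume is a random variable, and*
$$\mathcal M_k(V)=\frac1{\pi_k}\int\!\cdots\!\int\operatorname{mes}_k\operatorname{spec}(x_1,\dots,x_k|V)\,\gamma(dx_1)\cdots\gamma(dx_k),\tag{2}$$
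*the value $+\infty$ being allowed on both sides.*

The proof in [1] factors a rectangular Gaussian matrix and applies Kubota's formula for the mean volume of a uniformly random projection. The ambient dimension is then cancelled from the constant by the duplication formula for the $\Gamma$-function. Vitale [6] gave a more accessible derivation, the simplest known to us, which also passes from uniform projections to Gaussian ones. Kubota's formula carries the geometric content of both arguments: after the factorization it *is* the finite-dimensional case of (2), up to a constant. In infinite dimensions, [1] also needs a lemma on the simultaneous approximation of realizations and an approximation theorem from [4]. Dospolova's extension to mixed volumes [7] relies on the same lemma.

The proof below uses none of these tools, and no invariant measure on a Grassmann manifold or on the rotation group. It has three steps: an identity for an arbitrary linear image of a polytope (Lemma 1), the mean value of one term of that identity (Lemma 2), and a passage to the limit.

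The first step adapts known ideas. Describing an intersection by its faces and adding normal cones is the usual approach to kinematic formulas for polyhedra; see [8, Chapter 5] and, for cones, [9]. Maximizing a linear functional along the fibres of a projection is the construction of coherent subdivisions in [10]. What we add is the second step, where the Gaussian law makes the averaging immediate, and a shorter third step.

We first put the definition of $h_k$ into its familiar polyhedral form. Let $P\subset\mathbf R^n$ be a polytope of any dimension, and count $P$ among its own faces. For a face $F$, let $L_F$ be the linear subspace parallel to $F$, and let $N_F\subset L_F^\perp$ be the cone of outer normals to $P$ at a relative interior point of $F$. The external angle $\alpha(F)$ is the standard Gaussian measure of $N_F$ in $L_F^\perp$. The points whose nearest point in $P$ lies in $\operatorname{relint}F$ form the orthogonal sum $\operatorname{relint}F+N_F$. If $\dim F=k$, the part of this set within distance $r$ of $P$ has volume $\pi_{n-k}r^{n-k}\alpha(F)\operatorname{mes}_kF$. Hence (1) reads
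$$h_k(P)=\sum_{\dim F=k}\alpha(F)\operatorname{mes}_kF.\tag{3}$$
Moreover, polytopes suffice in the supremum defining $h_k(V)$. Indeed, if increasing polytopes have union dense in $K$, their polynomials (1) converge to that of $K$ for every $r>0$, and so the coefficients converge.

For $k=0$ both sides of (2) equal 1, so from now on $k\geqq1$. Given $g_1,\dots,g_k\in\mathbf R^n$, put
$$A\theta=(\langle\theta,g_1\rangle,\dots,\langle\theta,g_k\rangle),\qquad R=\operatorname{span}(g_1,\dots,g_k).$$

**Lemma 1.** *For any polytope $P\subset\mathbf R^n$ and any $g_1,\dots,g_k\in\mathbf R^n$,*
$$\operatorname{mes}_kAP=\sum_{\dim F=k}\gamma^n(N_F+R)\,\operatorname{mes}_kAF.$$

PROOF. Let $Z\subset\mathbf R^k$ be the union of those images of faces of $P$ that have measure zero. It is a null set containing the images of all faces of dimension less than $k$. Fix $y\notin Z$ and consider the fibre $S=\{\theta\in P:A\theta=y\}$.

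Let $\theta$ be a vertex of $S$, and let $F$ be the face of $P$ with $\theta\in\operatorname{relint}F$. Then $A$ is injective on $L_F$, since otherwise $\theta$ would be the midpoint of a segment in $S$. So $\dim F\leqq k$, and $y\notin Z$ forces $\dim F=k$. Conversely, let $\dim F=k$ and $y\in AF$. Since $y\notin Z$, the map $A$ is injective on $F$. The face $F\cap S$ of $S$ is therefore a single point, that is, a vertex, and it lies in no proper face of $F$. Thus the vertices of $S$ correspond one-to-one to the $k$-dimensional faces $F$ with $y\in AF$.

By Farkas' lemma, the normal cone of a polytope at a point is generated by the normals of the constraints active there. The fibre $S$ is cut out of $P$ by the equations $\langle\theta,g_i\rangle=y_i$, so its normal cone at the vertex corresponding to $F$ is $N_F+R$. If $S$ is nonempty, almost every linear functional attains its maximum over $S$ at exactly one vertex, so the $\gamma^n$-measures of these cones add up to 1. Whether or not $S$ is empty, we obtain
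$$\mathbf 1_{AP}(y)=\sum_{\dim F=k}\gamma^n(N_F+R)\,\mathbf 1_{AF}(y).$$
Integration over $y$ proves the lemma.

**Lemma 2.** *If $g_1,\dots,g_k$ are independent with distribution $\gamma^n$, then for every $k$-dimensional face $F$ of $P$,*
$$\mathbf E\,[\gamma^n(N_F+R)\operatorname{mes}_kAF]=(2\pi)^{-k/2}k!\,\pi_k\;\alpha(F)\operatorname{mes}_kF.$$

PROOF. Take one more independent vector $g_0$ with distribution $\gamma^n$. The left-hand side equals $\mathbf E\,[\mathbf 1\{g_0\in N_F+R\}\operatorname{mes}_kAF]$. Write $g_i=u_i+v_i$ with $u_i\in L_F$ and $v_i\in L_F^\perp$. All these components are independent standard Gaussian vectors in their subspaces, and
$$\operatorname{mes}_kAF=|\det(u_1,\dots,u_k)|\operatorname{mes}_kF,$$
where the determinant is taken in an orthonormal basis of $L_F$.

Almost surely $u_0=\sum_{i=1}^k t_iu_i$ with unique coefficients $t_i$. Since $N_F\subset L_F^\perp$,
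$$g_0\in N_F+R\quad\Longleftrightarrow\quad v_0-\sum_{i=1}^k t_iv_i\in N_F .$$
Given $u_0,\dots,u_k$, the vector on the right is a standard Gaussian vector in $L_F^\perp$ multiplied by $(1+\sum t_i^2)^{1/2}$. As $N_F$ is a cone, the event has conditional probability $\alpha(F)$. The required expectation is therefore $\alpha(F)\operatorname{mes}_kF\cdot\mathbf E|\det(u_1,\dots,u_k)|$.

The last factor is classical. The absolute determinant is the product of the distances from each $u_i$ to the span of its predecessors. Its mean is thus $m_k\cdots m_1$, where $m_j$ is the mean length of a standard Gaussian vector in $\mathbf R^j$. The unit sphere of $\mathbf R^j$ has area $j\pi_j$, and projection along the first axis maps it twice onto $B^{j-1}$, with Jacobian the absolute value of the first coordinate. That absolute value therefore has spherical mean $2\pi_{j-1}/(j\pi_j)$, while its Gaussian mean is $2/\sqrt{2\pi}$. Hence $m_j=j\pi_j/(\sqrt{2\pi}\,\pi_{j-1})$, and the product telescopes to $(2\pi)^{-k/2}k!\,\pi_k$.

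PROOF OF THE THEOREM. Put $X(\theta)=(\langle\theta,x_1\rangle,\dots,\langle\theta,x_k\rangle)$. The joint spectrum is $X(V)$, and $X$ is almost surely $\rho$-continuous.

The map $X$ is also almost surely affine on $V$. Indeed, the set
$$T=\{(\theta,\eta,\zeta,\lambda):\ \zeta=\lambda\theta+(1-\lambda)\eta\}\subset(V,\rho)^3\times[0,1]$$
is separable, being a subspace of a separable metric space. The function $X(\zeta)-\lambda X(\theta)-(1-\lambda)X(\eta)$ has zero mean and variance at each point of $T$. So almost surely it vanishes on a countable dense subset of $T$, and by continuity on all of $T$. In particular, $X(V)$ is convex.

Let $P\subset V$ be a polytope, and identify its linear span with $\mathbf R^n$. The set $X(P)$ is the convex hull of the values of $X$ at the vertices of $P$. These values have the same joint distribution as the values of the random map $A$ of Lemma 2. Lemmas 1 and 2 and formula (3) give
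$$\mathbf E\operatorname{mes}_kX(P)=\pi_k\mathcal M_k(P).\tag{4}$$

Now choose a sequence $\theta_1,\theta_2,\dots$ dense in $V$ *in the metric $\rho$*, and let $P_m$ be the convex hull of its first $m$ terms. Almost surely the sets $X(P_m)$ increase to a convex set $C$ with $C\subset X(V)\subset\overline C$. The boundary of a convex set in $\mathbf R^k$ has measure zero, so $\operatorname{mes}_kX(P_m)\uparrow\operatorname{mes}_kX(V)$. This proves measurability, and by (4) and monotone convergence
$$\mathbf E\operatorname{mes}_kX(V)=\lim_{m\to\infty}\pi_k\mathcal M_k(P_m)\leqq\pi_k\mathcal M_k(V).$$
On the other hand, (4) gives $\pi_k\mathcal M_k(P)\leqq\mathbf E\operatorname{mes}_kX(V)$ for every polytope $P\subset V$. Taking the supremum over $P$ yields (2).

REMARK. The same polytopes give the companion formula [1, Theorem 5], for any $V$ as in the Theorem:
$$\int\exp\Big(\sup_{\theta\in V}\big(\langle\theta,x\rangle-\tfrac12\|\theta\|^2\big)\Big)\gamma(dx)=\sum_{k=0}^\infty\frac{\mathcal M_k(V)}{k!}.$$
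For a polytope $P\subset\mathbf R^n$ the argument is the known one [1], [11]. The left-hand side equals $(2\pi)^{-n/2}\int\exp(-\frac12\operatorname{dist}^2(x,P))\,dx$, and for a $k$-dimensional face $F$ the set $\operatorname{relint}F+N_F$ contributes $(2\pi)^{-k/2}\alpha(F)\operatorname{mes}_kF$. Now apply (3). For general $V$, add the norm distance to $\rho$, which keeps the metric separable. The supremum over $P_m$ then increases almost surely to the supremum over $V$, while $\mathcal M_k(P_m)\uparrow\mathcal M_k(V)$ by the proof above. Monotone convergence applies to both sides.
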